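\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\def\bR{{\mathbb R}}
\def\cF{{\mathscr F}}
\def\cA{{\mathcal A}}
\def\cL{{\mathcal L}}
\def\eps{\varepsilon}
\def\Ind#1{{\mathbf 1}_{#1}}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Bounds on the Value of Commitment\\ in Pegged Currency Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.8cm}

\begin{abstract}
In the model of Neuman and Schied, a central bank defends a currency peg against an investor who maximizes the bank's expected inventory net of slippage. Reflection at the peg minimizes this inventory on every price path. We show that the bank can nevertheless lower its expected inventory by committing to buy more, and we determine by how much. For quadratic slippage, one explicit rule is optimal for all horizons. For power-law slippage with exponent $p>1$ and a fixed initial exchange rate, we find the minimal expected inventory up to an error that vanishes as the horizon $T$ tends to infinity. Its linear term improves on reflection by the factor $p/(p-1)$. The remainder is bounded for $p<2$ and grows like an explicit multiple of $\log T$ for $p\ge2$. We also find the sharp long-run improvement factor when the slippage coefficient is only known to lie in an interval.
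\end{abstract}

\noindent{\it Mathematics Subject Classification 2020:} 93E20, 91G80, 91A65
\medskip

\noindent{\it Key words:} currency peg, market impact, Skorokhod map, commitment, Stackelberg equilibrium, principal--agent problem

\section{Introduction}

From November 2013 until April 2017, the Czech National Bank maintained a floor of 27 koruna for the euro. It bought roughly 76 billion euros for this purpose, more than half of them in the last few months, when investors were betting on the end of the floor. As with the Swiss franc a few years earlier, the size of the bank's position depended on what speculators chose to do. Their choices, in turn, depend on how they expect the bank to intervene.

Neuman and Schied \cite{NS} proposed a stochastic game for such episodes. A central bank keeps a Brownian exchange rate above a peg through the linear permanent price impact of its purchases. An investor tries to make the bank's expected inventory at time $T$ large and pays quadratic slippage for doing so. They showed that the Skorokhod strategy, which buys only at the peg, has the smallest inventory on every price path, and they computed the investor's optimal attack on it. Pathwise minimality seems to leave no room for improvement. However, the distribution of the path is chosen by the investor. A bank that promises to buy in calm markets as well lowers the reward for attacking, and may thereby buy less on average.

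The purpose of this paper is to find out how far the Skorokhod strategy can be improved in this way. We keep the market model and the investor's objective from \cite{NS}, and the bank's strategies remain continuous and nondecreasing. We let the bank commit to its strategy in advance, with the aim of minimizing its expected inventory. We allow slippage of the form $\kappa|v|^p$ for a trading rate $v$ and any $p>1$, and we use the weak formulation of the investor's control problem. Throughout, $q=p/(p-1)$.

Our first result solves the bank's problem for $p=2$. The bank should hold the larger of the Skorokhod inventory and an explicit deterministic schedule, and the Skorokhod strategy itself is optimal only up to a critical horizon. Our main result gives matching lower and upper bounds for every $p>1$. For a fixed initial exchange rate and $T\to\infty$, the Skorokhod strategy leads to the expected inventory $q\mu T+o(T)$, where $\mu>0$ is explicit. The smallest expected inventory that commitment can achieve is
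\[
\begin{cases}
\mu T+\text{const}+o(1)&\text{if }1<p<2,\\[2pt]
\mu T+\frac1{\theta^*}\log T+\text{const}+o(1)&\text{if }p\ge2,
\end{cases}
\]
and we identify $\theta^*$ and the constant terms. The model of \cite{NS} thus lies at the boundary between two regimes. It is also the only case in which deterministic schedules attain this expansion. Finally, if the bank knows only that $\kappa\in[\underline\kappa,\overline\kappa]$, then the best improvement factor it can guarantee converges to $1+(q-1)(\underline\kappa/\overline\kappa)^q$. When the exchange rate starts at the peg, this factor cannot be exceeded at any horizon.

Target zone models go back to Krugman \cite{Krugman}. Optimal intervention without a strategic opponent is studied, among others, in \cite{Jeanblanc,FV,NSWX}. We are not aware of earlier work on commitment in the game of \cite{NS}, although the value of commitment is a classical theme of game theory; see, e.g., \cite{vSZ}. Mathematically, our problem is a principal--agent problem in which the payment is bounded below by a running maximum and the principal wishes to discourage effort. We use the continuation value method of Sannikov \cite{Sannikov}; see also \cite{CPT}. It is known from H\'ebert \cite{Hebert} and Mattsson and Weibull \cite{MW} that entropic effort costs lead to option-shaped payments, and the same mechanism underlies our first result. The closest work with a finite horizon is by Bovo, De Angelis, and Villeneuve \cite{BDV}. For a principal who wants effort from a risk-averse agent with quadratic costs and limited liability, they prove regularity of the value function and find an initial buffer of promised utility that grows with the horizon. Our logarithmic term comes from a buffer of this kind. The ratio of drift to variance that determines its size appears in the gambling problem of Pestien and Sudderth \cite{PS}. Our bound for unknown slippage uses the envelope argument of mechanism design \cite{MS}.

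\section{Model setup and main results}

Let $c$ be the peg, $S_0$ the initial exchange rate, and $x:=S_0-c\ge0$. We write the exchange rate before intervention as $S_0-X_t$. Under the reference measure $P$, the process $X/\sigma$ is a standard Brownian motion, where $\sigma>0$, and $(\cF_t)$ is its augmented filtration.

A purchase of one unit of foreign currency raises the exchange rate permanently by $\gamma>0$. We measure the bank's inventory by its price impact $R$, so that the actual exchange rate is $S_0-X_t+R_t$. A \emph{rule} is a continuous, nondecreasing, adapted process $R$ with $R_0=0$ that keeps this rate in $[c,\infty)$. By monotonicity, the last requirement is equivalent to
\begin{equation}\label{L}
R_t\ge L_t:=\Big(\max_{s\le t}X_s-x\Big)_+,\qquad t\ge0.
\end{equation}
The rule $L$ is the Skorokhod strategy of \cite[Proposition 2.1]{NS}.

An investor who buys at the rate $v$ gives $X$ the drift $a=-\gamma v$. Following Almgren \cite{Almgren}, the slippage per unit of time is
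\[
\kappa|v|^p=g(a):=\frac{|a|^p}{p\lambda},\qquad\text{where }\lambda:=\frac{\gamma^p}{p\kappa}.
\]
For a horizon $T>0$, let $\cA$ be the class of progressive processes $a$ such that $\int_0^Ta_t^2\,dt<\infty$ a.s., the formula
\[
\frac{dP^a}{dP}=\exp\Big(\frac1{\sigma^2}\int_0^Ta_t\,dX_t-\frac1{2\sigma^2}\int_0^Ta_t^2\,dt\Big)
\]
defines a probability measure on $\cF_T$, and $E^a[\int_0^Tg(a_t)\,dt]<\infty$. Then $dX_t=a_t\,dt+\sigma\,dW^a_t$ for a $P^a$-Brownian motion $W^a$. Against a rule $R$, the investor's value is
\begin{equation}\label{V}
V(R):=\sup_{a\in\cA}E^a\Big[R_T-\int_0^Tg(a_t)\,dt\Big].
\end{equation}
If $V(R)<\infty$, a maximizer is called a \emph{best response}. The bank's cost and its minimal cost are
\[
J(R):=\inf\big\{E^a[R_T]\,:\,a\text{ is a best response to }R\big\},\qquad m(T):=\inf_RJ(R).
\]
Here $\inf\emptyset=\infty$, so that, as usual in contract theory, rules without a best response are excluded. Our lower bounds apply to every best response, and the rules we construct have exactly one. It therefore does not matter how ties are broken.

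Three constants will appear throughout:
\[
\bar a:=\lambda^{q-1},\qquad \nu:=g(\bar a)=\frac{\bar a}p,\qquad \mu:=\bar a-\nu=\frac{\bar a}q .
\]
The drift $\bar a$ maximizes $a-g(a)$. It describes an attack at full strength, which costs the investor $\nu$ and yields the net payoff $\mu$ per unit of time.

\subsection{An optimal rule for quadratic slippage}

Let $p=2$ and, as in \cite{NS}, put $\beta:=\gamma^2/(2\kappa\sigma^2)=\lambda/\sigma^2$. Let $h(y):=(y-1)e^y$.

\begin{theorem}\label{thm-quad}
Suppose that $p=2$. For each $t\ge0$, the equation
\begin{equation}\label{k}
E\big[h\big(\beta(L_t-k)_+\big)\big]=0
\end{equation}
has a unique solution $k=k(t)$. The function $k$ is continuous and increases strictly from $-1/\beta$ to $\infty$. For every $T>0$, the rule $R^*_t:=L_t\vee k(t)$ has a unique best response, and
\[
m(T)=J(R^*)=k(T)+\frac1\beta .
\]
Every optimal rule satisfies $R_T=R^*_T$ a.s. In particular, $L$ is optimal if and only if $k(T)\le0$.
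\end{theorem}

The bank need not know $T$ to use $R^*$. For $x=0$, we have $E[e^{\beta L_T}]=2e^{b^2/2}\Phi(b)$, where $b=\beta\sigma\sqrt T$ and $\Phi$ is the standard normal distribution function. The condition $k(T)\le0$ then reads $b^2+b\Phi'(b)/\Phi(b)\le1$, and the critical value is $b\approx0.84$.

\begin{remark}
For $x>0$, the rule $R^*$ is also optimal, with the same cost, in the strong formulation of \cite{NS}. There, the Bou\'e--Dupuis formula \cite{BD} gives the inequality \eqref{gibbs} below. Moreover, the relative entropy of the law of $X$ is at most $\beta$ times the expected slippage \cite[Proposition 1]{Lehec}. These two facts yield \eqref{ratio}, and the minimization is then unchanged. Since $R^*_T=k(T)_++(\max_{t\le T}X_t-x-k(T)_+)_+$, a best response is provided by \cite[Theorem 2.5]{NS} with initial rate $S_0+k(T)_+$.
\end{remark}

\subsection{The minimal inventory for power-law slippage}

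Now let $p>1$ be arbitrary. The function $f(a):=\mu-a+g(a)$ measures what the investor loses by departing from $\bar a$. It is nonnegative and vanishes only at $\bar a$. For $a\ne\bar a$ and $u\ge0$, we define
\begin{equation}\label{H}
\theta(a):=\frac{2f(a)}{\sigma^2f'(a)^2},\qquad
\theta^*:=\sup_{a\ne\bar a}\theta(a),\qquad
H(u):=\sup_{a\ne\bar a}\,\theta(a)\Big(u-\frac{g(a)}{f(a)}\Big).
\end{equation}
Both suprema may be infinite. With $\theta_0:=\theta(0)=2\mu/\sigma^2$, we have $H(u)\ge\theta_0u$. Using the convention $1/\infty=0$, let
\[
I(y):=\int_0^y\frac{u\wedge1}{H(u)}\,du,\qquad 0\le y\le\infty .
\]

\begin{theorem}\label{thm-main}
Fix $p>1$ and $x\ge0$. The limit $w_\infty:=\lim_{T\to\infty}(V(L)-\mu T+x)$ exists, lies in $[0,1/\theta_0]$, and does not depend on $x$. As $T\to\infty$,
\begin{equation}\label{main}
m(T)=\mu T-x+w_\infty+I(\theta^*\nu T)+o(1),
\end{equation}
and the right-hand side is achieved by rules, depending on $T$, that have a unique best response. Moreover:
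\begin{enumerate}
\item[\rm(a)] If $p<2$, then $\theta^*=\infty$ and $I(\theta^*\nu T)=I(1)\in(0,1/\theta_0]$.
\item[\rm(b)] If $p\ge2$, then $I(\theta^*\nu T)-\frac1{\theta^*}\log T$ converges to a finite limit, and
\begin{equation}\label{thetastar}
\theta^*=\frac{2\mu}{\sigma^2}\,\max_{y\ge0}\frac{1+qy^{q-1}+(q-1)y^q}{(1+y)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

For $p=2$, we have $H(u)=\beta u$ and $w_\infty=\beta^{-1}\log2$, so that
\begin{equation}\label{quad-exp}
m(T)=\frac{\beta\sigma^2T}2-x+\frac{1+\log(\beta^2\sigma^2T)}\beta+o(1).
\end{equation}

\begin{remark}
Theorem \ref{thm-main} has the following interpretation. The bank's cost is the investor's value plus the investor's expected slippage. The first part is at least $V(L)\sim\mu T$. The second part can be almost eliminated by promising the investor slightly more than $V(L)$. Market noise may exhaust this buffer, and then the attack starts. Near exhaustion, the bank should induce a drift $a$ for which the buffer has a large ratio $\theta(a)/2$ of drift to variance. For $p\ge2$, this ratio is bounded, and a buffer of size $(\log T)/\theta^*$ is needed to bring the probability of an attack down to the order $1/T$. For $p<2$, the ratio is unbounded, and no growing buffer is needed.

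Since the investor then trades little, the bank's purchases move the exchange rate away from the peg at the mean rate $\mu$. This is free of cost under the inventory criterion. It would not be free in a narrow two-sided target zone.
\end{remark}

For $p=2$, the function $\theta$ is constant, so nothing is gained by steering the investor. This fails for every other exponent.

\begin{proposition}\label{prop-floor}
Fix $p\ne2$ and $x\ge0$. There is $\eps>0$ such that, for all sufficiently large $T$, every rule with $R_T=L_T\vee k$ for some $k\in\bR$ satisfies $J(R)\ge m(T)+\eps\log T$.
\end{proposition}

\subsection{The gain from commitment when slippage is uncertain}

Suppose that the bank knows only that $\lambda\in[\lambda_0,\lambda_1]$, where $0<\lambda_0\le\lambda_1$. In terms of the slippage coefficient, $\lambda_0/\lambda_1=\underline\kappa/\overline\kappa$. We indicate the dependence on $\lambda$ by a subscript. The largest factor by which a single rule is guaranteed to improve on $L$ is
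\[
G(T):=\sup_R\ \inf_{\lambda\in[\lambda_0,\lambda_1]}\frac{J_\lambda(L)}{J_\lambda(R)} .
\]

\begin{theorem}\label{thm-robust}
Let $p>1$ and $\mu_1:=\lambda_1^{q-1}/q$. For all $T>x/\mu_1$,
\begin{equation}\label{G}
G(T)\le1+\frac{(q-1)(\lambda_0/\lambda_1)^q}{1-x/(\mu_1T)} .
\end{equation}
For fixed $x$ and $T\to\infty$, we have $J_\lambda(L)/T\to\lambda^{q-1}$ and
\[
G(T)\longrightarrow G_\infty:=1+(q-1)(\lambda_0/\lambda_1)^q .
\]
More precisely, for $r\in(1/G_\infty,1)$, the rule
\begin{equation}\label{robust-rule}
R_t=L_t\vee\big(r^p\lambda_0^q\,t^p+r^{p-1}L_t^p\big)^{1/p}
\end{equation}
has a unique best response for all $T$ and $\lambda$, and $J_\lambda(R)/J_\lambda(L)\to r$ uniformly in $\lambda\in[\lambda_0,\lambda_1]$.
\end{theorem}

If $\lambda$ is known, then $G_\infty=q$. This factor is $2$ in the model of \cite{NS}, and it is $3$ for square-root temporary impact, where $p=3/2$. If $p=2$ and $\overline\kappa=2\underline\kappa$, the saving that can be guaranteed in the long run drops from 50\% to 20\%. It tends to zero as $\underline\kappa/\overline\kappa\to0$, which supports the Skorokhod strategy for a bank that knows little about its opponent.

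\begin{remark}
The dependence on $x$ in \eqref{G} cannot be removed. Take $p=2$, a known $\lambda$, and $x=\mu T$. Since $\max_{t\le T}X_t$ has the law of $|X_T|$, completing the square gives $E[e^{\beta L_T}]\to3$ and $E[L_Te^{\beta L_T}]\sim2\mu T$. Hence $J(L)\sim\frac23\mu T$ by \eqref{ratio} below. For $k\ge0$, on the other hand, equation \eqref{k} involves only the sum $x+k$. Thus \eqref{quad-exp}, applied at $x=0$, shows that $m(T)=\beta^{-1}\log T+O(1)$ for $x=\mu T$. The gain is then of order $T/\log T$.
\end{remark}

\section{Proofs}

The convex conjugate of $g$ is $g^*(z)=\mu|z|^q$. Its derivative is the inverse of $g'$ and maps $[0,1]$ onto $[0,\bar a]$. We begin with a standard verification lemma.

\begin{lemma}\label{lem-ver}
Let $R$ be a rule.
\begin{enumerate}
\item[\rm(a)] Suppose that, for some $y\in\bR$ and a bounded progressive process $Z$,
\begin{equation}\label{rep}
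R_T=y+\int_0^TZ_t\,dX_t-\int_0^Tg^*(Z_t)\,dt .
\end{equation}
Then $V(R)=y$, and $(g^*)'(Z)$ is the unique best response.
\item[\rm(b)] If $R_T$ is a nondecreasing $1$-Lipschitz function of $\max_{t\le T}X_t$, then \eqref{rep} holds with $0\le Z\le1$. In particular, the best response takes values in $[0,\bar a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The payoff of $a\in\cA$ is $y-E^a[\int_0^T(g(a_t)+g^*(Z_t)-a_tZ_t)\,dt]$. The integrand is nonnegative and vanishes exactly when $a_t=(g^*)'(Z_t)$.

(b) Let $\hat g$ be a $C^1$-function with bounded derivative that agrees with $g^*$ on $[0,1]$, and let $\mathrm D$ be the Malliavin derivative with respect to $X$. We use the following facts from \cite[Theorem 2.1 and Proposition 5.3]{EPQ}. For $\xi\in L^4\cap\mathbb D^{1,2}$, the equation
\[
\Pi_t=\xi+\int_t^T\hat g(Z_s)\,ds-\int_t^TZ_s\,dX_s
\]
has a unique square-integrable solution. Its Malliavin derivative solves the linearized equation, and $Z_t=\mathrm D_t\Pi_t$. Solving the linear equation gives $Z_t=E^a[\mathrm D_t\xi\,|\,\cF_t]$ with $a=\hat g'(Z)$. The Malliavin derivative of $\max_{s\le T}X_s$ is the indicator function of $[0,\arg\max X]$, and this maximum has a density. The chain rule for Lipschitz functions \cite[Section 1.2]{Nualart} therefore gives $0\le\mathrm D_tR_T\le1$. For $\xi=R_T$, we get $0\le Z\le1$ and hence $\hat g(Z)=g^*(Z)$.
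\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-quad}]
The function $h$ decreases strictly on $(-\infty,0]$ and increases strictly on $[0,\infty)$, with $h(0)=-1$ and $h(1)=0$. Denote the left-hand side of \eqref{k} by $F(t,k)$. It is jointly continuous, because $L_t$ has all exponential moments. For $t>0$, it decreases strictly in $k$ from $\infty$ to $-1$. For $t=0$, its only zero is $k=-1/\beta$, where it changes sign. For fixed $k$, it increases strictly to $\infty$ in $t$. This proves the assertions on $k(\cdot)$. Thus $R^*$ is a rule, and it has a unique best response by Lemma \ref{lem-ver}.

For $a\in\cA$, the relative entropy of $P^a$ is $\Ent(P^a|P)=\beta E^a[\int_0^Tg(a_t)\,dt]$. Conversely, every $Q\sim P$ on $\cF_T$ with finite relative entropy is of the form $P^a$ with $a\in\cA$; see \cite{Follmer}. Let $R$ be a rule with a best response $a$. Testing \eqref{V} with densities proportional to $e^{\beta(R_T\wedge n)}$ and letting $n\to\infty$ gives
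\begin{equation}\label{gibbs}
\infty>V(R)\ge\frac1\beta\log E[e^{\beta R_T}].
\end{equation}
Let $Q$ have a density proportional to $e^{\beta R_T}$. The payoff of $a$ equals $\beta^{-1}(\log E[e^{\beta R_T}]-\Ent(P^a|Q))$. Hence $P^a=Q$, and
\begin{equation}\label{ratio}
J(R)=\frac{E[R_Te^{\beta R_T}]}{E[e^{\beta R_T}]} .
\end{equation}
We minimize this ratio by Dinkelbach's device \cite{Dinkelbach}. Write $k=k(T)$. On $[L_T,\infty)$, the function $y\mapsto h(\beta(y-k))$ has the unique minimizer $L_T\vee k$. Therefore
\[
\big(\beta(J(R)-k)-1\big)E\big[e^{\beta(R_T-k)}\big]=E\big[h(\beta(R_T-k))\big]\ge F(T,k)=0,
\]
with equality if and only if $R_T=L_T\vee k$ a.s. Finally, $L_T\vee k=L_T$ a.s.\ if and only if $k\le0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm-main} and Proposition \ref{prop-floor}}

We first study the investor's value against $L$. Denote it by $U(s,\rho)$ when the horizon is $s$ and the initial distance from the peg is $\rho$, and put
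\[
w(s,\rho):=U(s,\rho)-\mu s+\rho .
\]
Let $\zeta$ be the $[0,1]$-valued integrand in \eqref{rep} for $R=L$, let $a^L:=(g^*)'(\zeta)$, and define
\[
U_t:=U(T,x)+\int_0^t\zeta_s\,dX_s-\int_0^tg^*(\zeta_s)\,ds .
\]
Then $U_T=L_T$. The process $U_t-\int_0^tg(a_s)\,ds$ is a $P^a$-supermartingale for each $a\in\cA$, and its drift vanishes where $a=a^L$. With $\rho_t:=x-X_t+L_t\ge0$, we have
\[
L_T=L_t+\Big(\max_{t\le s\le T}(X_s-X_t)-\rho_t\Big)_+.
\]
Independence of increments and uniqueness for the backward equation thus give
\begin{equation}\label{Ut}
U_t=L_t+U(T-t,\rho_t)=B_t+w(T-t,\rho_t),\qquad\text{where }B_t:=X_t-x+\mu(T-t).
\end{equation}

\begin{lemma}\label{lem-w}
The function $s\mapsto w(s,0)$ is nonnegative and nondecreasing, with a limit $w_\infty\le1/\theta_0$. Moreover, $w(s,\rho)\ge w(s,0)$ for all $\rho\ge0$, and
\begin{equation}\label{w-upper}
w(s,\rho)\le w_\infty+\frac{\sigma\rho}{\mu\sqrt s}\qquad\text{for $s>0$ and }0\le\rho\le\mu s .
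\end{equation}
In particular, $w(T,x)\to w_\infty$ for each $x$.
\end{lemma}

\begin{proof}
By \eqref{L} and \eqref{V}, the function $U(s,\cdot)$ is convex, nonincreasing, and $1$-Lipschitz. Hence $w(s,\rho)\ge w(s,0)$. The supermartingale property for $x=0$, $T=s+t$, and $a\equiv\bar a$ gives
\[
U(s+t,0)\ge E^{\bar a}[L_t-\rho_t]+U(s,0)-\nu t=U(s,0)+\mu t .
\]
So $w(\cdot,0)$ is nondecreasing, and $w(0,0)=0$. Next, $a-g(a)\le\mu$ implies that $X_t-\int_0^tg(a_r)\,dr\le\sigma W^a_t+\mu t$. For a standard Brownian motion $W$, we therefore have
\[
U(s,\rho)\le E\Big[\max_{t\le s}(\sigma W_t+\mu t-\rho)_+\Big].
\]
For $\rho=0$, time reversal gives $w(s,0)\le E[\sup_{t\ge0}(\sigma W_t-\mu t)]=1/\theta_0$. For $\rho=\mu s$, we get $w(s,\mu s)=U(s,\mu s)\le\sigma\sqrt s$. Now \eqref{w-upper} follows from convexity.
\end{proof}

The next lemma describes an arbitrary best response. Its first part is the first-order condition of \cite{Sannikov}.

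\begin{lemma}\label{lem-foc}
Let $a$ be a best response to a rule $R$, and let $\Pi_t:=E^a[R_T-\int_t^Tg(a_s)\,ds\,|\,\cF_t]$. Then
\[
d\Pi_t=g(a_t)\,dt+\sigma g'(a_t)\,dW^a_t\qquad\text{and}\qquad\Pi_t\ge U_t,\quad 0\le t\le T .
\]
\end{lemma}

\begin{proof}
The predictable representation property is preserved under an equivalent change of measure. Hence the $P^a$-martingale $M_t:=\Pi_t-\int_0^tg(a_s)\,ds$ can be written as $V(R)+\sigma\int_0^tZ_s\,dW^a_s$. Let $e_t$ be the projection of $(g^*)'(Z_t)-a_t$ onto $[-1,1]$. By strict convexity of $g$,
\[
\Delta_t:=Z_te_t-g(a_t+e_t)+g(a_t)\ge0,
\]
with equality only if $Z_t=g'(a_t)$. Let $\tau_n$ be the first time at which $\int_0^t(Z_s^2+g(a_s))\,ds$ or the stochastic exponential of $\sigma^{-1}\int e\,dW^a$ reaches $n$, capped at $T$. Put $a':=a+e\Ind{[0,\tau_n]}$. The density $dP^{a'}/dP^a$ is bounded and $\cF_{\tau_n}$-measurable. So $a'\in\cA$, and its payoff is
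\[
E^{a'}\Big[M_{\tau_n}-\int_0^{\tau_n}\big(g(a'_t)-g(a_t)\big)\,dt\Big]=V(R)+E^{a'}\Big[\int_0^{\tau_n}\Delta_t\,dt\Big].
\]
Optimality of $a$ forces $\Delta=0$ a.e.\ on $[0,\tau_n]$ for all $n$. Thus $Z=g'(a)$.

Now fix $t$, and modify $a$ by switching to $a^L$ after time $t$ on the event $\{\Pi_t<U_t\}$. The resulting strategy belongs to $\cA$. Since $R_T\ge L_T$, its payoff is at least $V(R)+E^a[(U_t-\Pi_t)_+]$. Hence $\Pi_t\ge U_t$ a.s., and by continuity this holds for all $t$ simultaneously.
\end{proof}

For $N\ge\mu$, let $H_N$ be defined like $H$ in \eqref{H}, but with $a$ restricted to $[-N,\mu]$. Since $\mu<\bar a$, the function $H_N$ is finite and continuous, and
\begin{equation}\label{HN}
\theta_0u\le H_N(u)\le u\max_{-N\le a\le\mu}\theta(a).
\end{equation}

\begin{lemma}\label{lem-H}
\begin{enumerate}
\item[\rm(a)] Let $p<2$. Then $\theta$ is bounded on bounded sets, and $\theta(-N)/N^{2-p}$ has a positive finite limit. We have $H_N\uparrow H$, and $H_N(u)\ge(u-1)\theta(-N)$, so that $H=\infty$ on $(1,\infty)$. For each $u_0<1$, we have $H=H_N$ on $[0,u_0]$ if $N$ is large.
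\item[\rm(b)] Let $p\ge2$. Then $\theta(a)\le\theta_0$ for $a\ge0$, formula \eqref{thetastar} holds, and $\theta^*<2\theta_0$. If $p>2$, then $\theta^*>\theta_0$. Moreover, $H=H_N$ for large $N$, and $\theta^*u-C\le H(u)\le\theta^*u$ for a constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $z=g'(a)$, we have $f'(a)=z-1$ and $f(a)=g^*(1)-g^*(z)-(g^*)'(z)(1-z)$. Taylor's formula with integral remainder and direct substitution give, respectively,
\begin{align}
\theta(a)&=\theta_0\,q(q-1)\int_0^1(1-s)\,|s+(1-s)z|^{q-2}\,ds,\label{th1}\\
\theta(a)&=\theta_0\,\frac{1+qy^{q-1}+(q-1)y^q}{(1+y)^2}\qquad\text{if }z=-y\le0.\label{th2}
\end{align}

(a) Here $q>2$ and $(p-1)(q-2)=2-p$, so the claims on $\theta$ follow from \eqref{th1} and \eqref{th2}. We have $g(a)/f(a)\le1$ if and only if $a\le\mu$. This gives the lower bound on $H_N$. It also shows that points $a>\mu$ do not contribute to $H(u)$ when $u\le1$. Hence $H_N\uparrow H$ everywhere. The last claim holds because $g(a)/f(a)\to1$ as $a\to-\infty$.

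(b) Here $q\le2$, so \eqref{th1} gives $\theta(a)\le\theta_0$ for $z\ge0$. The fraction in \eqref{th2} is identically $1$ if $q=2$. If $q<2$, it exceeds $1$ for small $y>0$ and tends to $0$ as $y\to\infty$. Thus $\theta^*$ is attained, which yields \eqref{thetastar} and the bounds on $H$. For large $N$, we have $\theta\le\theta_0$ outside $[-N,\mu]$, and so $H=H_N$. Finally, $y^{q-1}\le2-q+(q-1)y$ and $y^q\le y+y^2$. The numerator in \eqref{th2} is therefore at most
\[
1+q(2-q)+(q^2-1)y+(q-1)y^2<2(1+y)^2.\qedhere
\]
\end{proof}

Lemmas \ref{lem-w} and \ref{lem-H} give the assertion on $w_\infty$ and parts (a) and (b) of Theorem \ref{thm-main}. It remains to prove \eqref{main}. Both inequalities rest on a buffer process with the dynamics
\begin{equation}\label{D}
dD_t=f(a_t)\,dt+\sigma f'(a_t)\,dW^a_t .
\end{equation}
For $b\in\bR$, let $\cL^b\phi:=f(b)\phi'+\frac12\sigma^2f'(b)^2\phi''$ be the corresponding generator. Given $N$ and $u_0>0$, we define functions $u$ and $\phi$ on $[0,\infty)$ by
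\begin{equation}\label{phi}
d=\int_{u(d)}^{u_0}\frac{dy}{H_N(y)},\qquad\phi(d):=\int_0^{u(d)}\frac{y\,dy}{H_N(y)} .
\end{equation}
By \eqref{HN}, they are well defined and positive, and they decrease to $0$. We have $\phi'=-u$, $\phi''=H_N(u)$, and $-\phi'\ge\theta_0\phi$. The definition of $H_N$ gives
\begin{equation}\label{HJB}
\min_{-N\le b\le\mu}\big\{g(b)+\cL^b\phi(d)\big\}=0,\qquad d\ge0 .
\end{equation}
If $H_N=H$ on $[0,u_0]$, then $g(b)+\cL^b\phi\ge0$ for all $b\in\bR$. The function $d+\phi(d)$ is minimal where $u(d)=u_0\wedge1$, and hence
\begin{equation}\label{min}
\min_{d\ge0}\big(d+\phi(d)\big)=\int_0^{u_0}\frac{y\wedge1}{H_N(y)}\,dy .
\end{equation}

Equation \eqref{HJB} does not involve time. The following lemma transfers it to a finite horizon without losing the constant term.

\begin{lemma}\label{lem-barrier}
Let $\eta\in(0,1)$, $\vartheta>0$, and let $\mathbb A\subset\bR$ be a nondegenerate interval with $\sup_{\mathbb A\setminus\{\bar a\}}\theta<2\vartheta$. There is a constant $C$ such that the following holds for all $T\ge T'\ge C^2$. Let $a\in\cA$ take values in $\mathbb A$, and let $D$ be nonnegative and satisfy \eqref{D} on $[0,T']$. Let $\phi\in C^2[0,\infty)$ be positive with
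\[
\phi(0)=(1-\eta)\nu T',\qquad-\phi'\ge\vartheta\phi,\qquad\cL^b\phi\ge-g(b)\Ind{\{b<0\}}\quad\text{for }b\in\mathbb A .
\]
Then
\[
D_0+E^a\Big[\int_0^{T'}g(a_t)\,dt\Big]\ge\min\Big\{\sqrt{T'},\ \Big(1-\frac C{\sqrt{T'}}\Big)\min_{d\ge0}\big(d+\phi(d)\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\eps:=(1-\eta)\nu$ and $\psi:=\phi/\phi(0)\le1$. By assumption, there is $\delta>0$ such that $\vartheta\sigma^2(f')^2\ge(1+\delta)f$ on $\mathbb A$. We have $g\ge\eps$ in a neighborhood of $\bar a$, and $f$ is bounded away from zero outside it. So we can choose $K>0$ with
\begin{equation}\label{K}
g(b)\Ind{\{b\ge0\}}+K\delta f(b)\ge\eps\qquad\text{for all }b\in\bR .
\end{equation}
Let $\Gamma_t:=\eps(T'-t)-KD_t\le\phi(0)$. By It\^o's formula, the drift of $\Gamma_t\psi(D_t)$ is
\[
\Gamma_t\cL^{a_t}\psi-\eps\psi-Kf(a_t)\psi-K\sigma^2f'(a_t)^2\psi',
\]
where $\psi$ and its derivatives are evaluated at $D_t$. On $\{\Gamma_t>0\}$, this drift is at least
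\[
-g(a_t)\Ind{\{a_t<0\}}+\big(K\delta f(a_t)-\eps\big)\psi\ge-g(a_t),
\]
by \eqref{K} and $\psi\le1$. Tanaka's formula now shows that $(\Gamma_t\psi(D_t))_++\int_0^tg(a_s)\,ds$ is a local submartingale. The first term is bounded and vanishes at $T'$, and the second is nondecreasing and integrable. Hence
\[
E^a\Big[\int_0^{T'}g(a_t)\,dt\Big]\ge\Gamma_0\psi(D_0)=\Big(1-\frac{KD_0}{\eps T'}\Big)\phi(D_0).
\]
Take $C:=K/\eps$ and distinguish the cases $D_0\ge\sqrt{T'}$ and $D_0<\sqrt{T'}$.
\end{proof}

From now on, $C$ denotes constants that depend neither on $T$ nor on the rule.

\paragraph{Proof of the lower bound in \eqref{main}.}
Fix $\eta\in(0,1)$. Choose $s_\eta$ with $w(s_\eta,0)\ge w_\infty-\eta$, and let $T':=T-s_\eta$. Let $a$ be a best response to some rule $R$. By \eqref{Ut} and Lemmas \ref{lem-w} and \ref{lem-foc}, the process
\[
D_t:=\Pi_t-B_t-w_\infty+\eta
\]
is nonnegative on $[0,T']$ and satisfies \eqref{D}. Since $E^a[R_T]=\Pi_0+E^a[\int_0^Tg(a_t)\,dt]$, we get
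\begin{equation}\label{lower}
E^a[R_T]\ge\mu T-x+w_\infty-\eta+\Sigma,\qquad\text{where }\Sigma:=D_0+E^a\Big[\int_0^{T'}g(a_t)\,dt\Big].
\end{equation}
We bound $\Sigma$ from below, uniformly in $R$ and $a$.

Suppose first that $p\ge2$. Take $N$ with $H_N=H$, and choose $u_0$ in \eqref{phi} such that $\phi(0)=(1-\eta)\nu T'$. Since $H(y)/y\to\theta^*$, we have $u_0/(\theta^*\nu T)\to1-\eta$. We know that $\cL^b\phi\ge-g(b)$ for all $b$. For $b\ge0$, the inequalities $\phi''\ge\theta_0u$ and $\theta(b)\le\theta_0$ even give $\cL^b\phi\ge0$. As $\theta^*<2\theta_0$, Lemma \ref{lem-barrier} applies with $\mathbb A=\bR$ and $\vartheta=\theta_0$. Together with \eqref{min} and $I(u_0)=O(\log T)$, it yields
\[
\Sigma\ge I(u_0)-o(1)\ge I(\theta^*\nu T)+\frac{\log(1-\eta)}{\theta_0}-o(1).
\]

Now suppose that $p<2$. Take $u_0=1-\eta$ and $N$ with $H_N=H$ on $[0,u_0]$, so that $\phi$ does not depend on $T$. It\^o's formula, the inequality $g(b)+\cL^b\phi\ge0$, and \eqref{min} give
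\[
\Sigma+E^a[\phi(D_{T'})]\ge D_0+\phi(D_0)\ge I(1-\eta).
\]
We may assume that $\Sigma\le I(1)$. By \eqref{D}, we have $D_{T'}\ge\mu T'-\Xi$, where
\[
\Xi:=\int_0^{T'}|a_t|\,dt+\sigma\Big|\int_0^{T'}f'(a_t)\,dW^a_t\Big| .
\]
Since $2(p-1)<p$, we have $(f')^2\le C(1+g)$. H\"older's inequality and the It\^o isometry thus give $E^a[\Xi]\le C(T^{1/q}+\sqrt T)=o(T)$. Hence
\[
E^a[\phi(D_{T'})]\le\phi(\mu T'/2)+\phi(0)P^a[\Xi>\mu T'/2]=o(1),
\]
and so $\Sigma\ge I(1-\eta)-o(1)$.

In both cases, we insert the bound into \eqref{lower}, let $T\to\infty$, and then let $\eta\downarrow0$.\qed

\paragraph{Proof of the upper bound in \eqref{main}.}
Fix $\eta>0$, let $T$ be large, and put $N:=\exp(\sqrt{\log T})$. Every positive power of $N$ grows faster than $\log T$ and more slowly than every positive power of $T$.

\medskip\noindent\emph{Step 1: The initial buffer.}
Choose $u_0$ in \eqref{phi} such that $\phi(0)=\nu T$, and let $d_0$ be the minimizer in \eqref{min}. By \eqref{HN}, we have $u_0\ge\theta_0\nu T>1$, so $d_0>0$. We claim that
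\begin{equation}\label{buffer}
d_0+\phi(d_0)\le I(\theta^*\nu T)+o(1).
\end{equation}
For $p\ge2$, this holds because $H_N=H$ and $u_0\le\theta^*\nu T$. For $p<2$, we use Lemma \ref{lem-H}(a). The part of the integral in \eqref{min} over $[0,2]$ tends to $I(1)$ by bounded convergence. Since $u_0\le CNT$ by \eqref{HN}, the remaining part is at most $\log(CNT)/\theta(-N)$, which tends to $0$.

\medskip\noindent\emph{Step 2: The rule.}
For $d\ge0$, let $b(d)$ be a minimizer in \eqref{HJB}, and put $b(d):=0$ for $d<0$. As $\phi'$ and $\phi''$ are uniformly continuous, there is $\delta>0$, depending on $T$, such that
\begin{equation}\label{approx}
g(b(d))+\cL^{b(d)}\phi(d')\le T^{-2}\qquad\text{for all $d,d'\ge0$ with }|d-d'|\le\delta .
\end{equation}
We define a piecewise constant process $\alpha$ together with $Z:=g'(\alpha)$ and
\[
\Pi_t:=B_0+w_\infty+\eta+d_0+\int_0^tZ_s\,dX_s-\int_0^tg^*(Z_s)\,ds,\qquad D_t:=\Pi_t-B_t-w_\infty-\eta .
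\]
Starting from $\tau_0=0$, let $\alpha=b(D_{\tau_n})$ on $[\tau_n,\tau_{n+1})$, where $\tau_{n+1}$ is the first time after $\tau_n$ at which $|D_t-D_{\tau_n}|=\delta$. Put $\alpha=0$ from $\sup_n\tau_n$ on. The process $\alpha$ is progressive, because $D_{\tau_n}$ takes only countably many values. It is also bounded. Hence $D$ is continuous, and only finitely many $\tau_n$ lie in $[0,T]$.

For large $T$, Lemma \ref{lem-w} gives $\Pi_0>U_0$. Let
\[
\tau:=\inf\{t:D_t=0\text{ or }\Pi_t=U_t\}\wedge(T-1/T),
\]
and define
\[
R_t:=L_t+(\Pi_\tau-U_\tau)\big(1-T(T-t)_+\big)_+ .
\]
Thus the bank follows $L$ and buys the additional amount $\Pi_\tau-U_\tau\ge0$ during $[T-1/T,T]$. This is a rule. Since $R_T=\Pi_\tau+U_T-U_\tau$, it has the representation \eqref{rep} with $y=\Pi_0$ and the bounded integrand $Z\Ind{[0,\tau]}+\zeta\Ind{(\tau,T]}$. By Lemma \ref{lem-ver}, its unique best response is $a=\alpha\Ind{[0,\tau]}+a^L\Ind{(\tau,T]}$. As $g(a^L)\le\nu$, we get
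\[
J(R)\le\Pi_0+E^a\Big[\int_0^\tau g(\alpha_t)\,dt+\nu(T-\tau)\Big].
\]
Let $\mathcal E:=\{D_\tau>0,\ \Pi_\tau=U_\tau\}$. Since $\phi(0)=\nu T$, we have $\nu(T-\tau)\le\phi(D_\tau)+\nu T\Ind{\mathcal E}+\nu/T$. On $[0,\tau]$, the process $D$ is nonnegative and satisfies \eqref{D}. It\^o's formula and \eqref{approx} therefore give
\[
E^a\Big[\int_0^\tau g(\alpha_t)\,dt+\phi(D_\tau)\Big]\le\phi(d_0)+\frac1T .
\]
Consequently,
\begin{equation}\label{upper}
J(R)\le\mu T-x+w_\infty+\eta+d_0+\phi(d_0)+\frac{1+\nu}T+\nu TP^a[\mathcal E].
\end{equation}

\medskip\noindent\emph{Step 3: We show that $P^a[\mathcal E]=o(1/T)$.}
On $\mathcal E$, identity \eqref{Ut} gives $w(T-\tau,\rho_\tau)>w_\infty+\eta$. If also $\tau\le T^{1/4}$, then \eqref{w-upper} forces $\rho_\tau>T^{1/3}$ for large $T$. But in this case
\[
\rho_\tau\le x+2\max_{t\le\tau}|X_t|\le x+2NT^{1/4}+2\sigma\max_{t\le T^{1/4}}|W^a_t| .
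\]
Hence $P^a[\mathcal E\cap\{\tau\le T^{1/4}\}]\le C\exp(-T^{5/12}/C)$.

To treat larger $\tau$, note that $U_\tau\le L_\tau+U(T-\tau,0)\le L_\tau+\mu(T-\tau)+w_\infty$, and that
\[
L_\tau\le\int_0^\tau(\alpha_t)_+\,dt+\sigma\max_{t\le\tau}W^a_t,\qquad
\Pi_\tau=\Pi_0+\int_0^\tau g(\alpha_t)\,dt+\sigma\int_0^\tau Z_t\,dW^a_t .
\]
For $b\le\mu$, we have $\mu+g(b)-b_+\ge f(b_+)\ge f(\mu)>0$. On $\mathcal E$, it follows that
\[
0=\Pi_\tau-U_\tau\ge f(\mu)\tau-x+\sigma\int_0^\tau Z_t\,dW^a_t-\sigma\max_{t\le\tau}W^a_t .
\]
Since $|Z|\le CN^{p-1}$, the exponential martingale inequality gives
\[
P^a\big[\mathcal E\cap\{n-1<\tau\le n\}\big]\le C\exp\Big(-\frac n{CN^{2p}}\Big)
\]
for large $T$ and integers $n\ge T^{1/4}$. The sum of these bounds over $T^{1/4}\le n\le T+1$ is $o(1/T)$. The upper bound now follows from \eqref{buffer} and \eqref{upper} by letting $T\to\infty$ and then $\eta\downarrow0$. This completes the proof of Theorem \ref{thm-main}.\qed

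\begin{proof}[Proof of Proposition \ref{prop-floor}]
By Lemma \ref{lem-ver}(b), the best response to such a rule takes values in $\mathbb A:=[0,\bar a]$. Let $\vartheta:=\sup_{0\le b<\bar a}\theta(b)$. By Lemma \ref{lem-H}, this number is finite and strictly less than $\theta^*$. Take $\eta=1/2$ and $\phi(d):=\frac12\nu T'e^{-\vartheta d}$. Then $\cL^b\phi\ge0$ for $b\in\mathbb A$, and $\min_d(d+\phi(d))=\vartheta^{-1}\log T+O(1)$. Lemma \ref{lem-barrier} and \eqref{lower} give
\[
J(R)\ge\mu T+\frac1\vartheta\log T-C,
\]
uniformly in $k$. By Theorem \ref{thm-main}, any positive $\eps<1/\vartheta-1/\theta^*$ has the required property.
\end{proof}

\subsection{Proof of Theorem \ref{thm-robust}}

The class $\cA$ does not depend on $\lambda$. For a rule $R$, the function
\[
\Lambda_R(\lambda):=\lambda V_\lambda(R)=\sup_{a\in\cA}E^a\Big[\lambda R_T-\frac1p\int_0^T|a_t|^p\,dt\Big]
\]
is therefore convex and lower semicontinuous, and $\Lambda_R\ge\Lambda_L$. If $a$ is a best response at $\lambda$, then $E^a[R_T]$ is a subgradient of $\Lambda_R$ at $\lambda$. Hence so is $J_\lambda(R)$, whenever it is finite. Moreover, $\Lambda_R(\lambda)\le\lambda J_\lambda(R)$.

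Suppose that $J_\lambda(R)\le rJ_\lambda(L)$ for some $r\in(0,\infty)$ and all $\lambda\in[\lambda_0,\lambda_1]$. Then $\Lambda_R$ is finite and continuous on this interval, and
\[
\Lambda_L(\lambda_1)\le\Lambda_R(\lambda_1)=\Lambda_R(\lambda_0)+\int_{\lambda_0}^{\lambda_1}J_\lambda(R)\,d\lambda
\le r\big(\lambda_0J_{\lambda_0}(L)-\Lambda_L(\lambda_0)+\Lambda_L(\lambda_1)\big).
\]
The best response to $L$ at $\lambda_0$ takes values in $[0,\lambda_0^{q-1}]$, so that $\lambda_0J_{\lambda_0}(L)-\Lambda_L(\lambda_0)\le\lambda_0^qT/p$. Lemma \ref{lem-w} gives $\Lambda_L(\lambda_1)\ge\lambda_1(\mu_1T-x)$. Thus
\[
\frac1r\le1+\frac{\lambda_0^qT/p}{\lambda_1(\mu_1T-x)} .
\]
This proves \eqref{G}, because $q/p=q-1$.

We turn to sharpness. Suppose that $R_T=T\Psi(L_T/T)$, where $\Psi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. By Lemma \ref{lem-ver}, there is a unique best response for every $\lambda$. Let
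\[
\ell(\lambda):=\sup_{y\ge0}\big(\lambda\Psi(y)-y^p/p\big).
\]
The bound $L_T\le\int_0^T|a_t|\,dt+\sigma\max_{t\le T}W^a_t$ and Jensen's inequality give $\Lambda_R(\lambda)\le T\ell(\lambda)+\lambda\sigma\sqrt T$. Constant drifts and the bound $L_T\ge X_T-x$ give $\Lambda_R(\lambda)\ge T\ell(\lambda)-\lambda(x+\sigma\sqrt T)$. Hence $\Lambda_R/T\to\ell$ locally uniformly on $(0,\infty)$. Subgradients of a convex function lie between its left and right difference quotients. It follows that $J_\lambda(R)/T\to\ell'(\lambda)$ uniformly on $[\lambda_0,\lambda_1]$, provided that $\ell$ is $C^1$ in a neighborhood of this interval. For $\Psi(y)=y$, we have $\ell(\lambda)=\lambda^q/q$, and so $J_\lambda(L)/T\to\lambda^{q-1}$.

The rule \eqref{robust-rule} corresponds to $\Psi(y)=y\vee\Psi_0(y)$, where $\Psi_0(y):=r(\lambda_0^q+y^p/r)^{1/p}$. The function $\Psi_0$ is nondecreasing and has Lipschitz constant $r^{1/q}<1$. With the substitution $s=\Psi_0(y)/r$, we get
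\[
\ell_0(\lambda):=\sup_{y\ge0}\Big(\lambda\Psi_0(y)-\frac{y^p}p\Big)=r\sup_{s\ge\lambda_0^{q-1}}\Big(\lambda s-\frac{s^p}p+\frac{\lambda_0^q}p\Big).
\]
Thus $\ell_0$ is $C^1$ with $\ell_0'(\lambda)=r(\lambda\vee\lambda_0)^{q-1}$. For $\lambda\in[\lambda_0,\lambda_1]$,
\[
\ell_0(\lambda)=\frac{\lambda^q}q\,r\Big(1+(q-1)\frac{\lambda_0^q}{\lambda^q}\Big)\ge rG_\infty\frac{\lambda^q}q>\frac{\lambda^q}q .
\]
So $\ell(\lambda)=\ell_0(\lambda)\vee(\lambda^q/q)$ coincides with $\ell_0$ in a neighborhood of $[\lambda_0,\lambda_1]$. We conclude that $J_\lambda(R)/T\to r\lambda^{q-1}$ uniformly on this interval. Hence $\liminf_{T\to\infty}G(T)\ge1/r$, and letting $r\downarrow1/G_\infty$ finishes the proof.\qed

\begin{thebibliography}{99}

\bibitem{Almgren} R.~Almgren. Optimal execution with nonlinear impact functions and trading-enhanced risk. \emph{Appl. Math. Finance}, 10:1--18, 2003.

\bibitem{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26:1641--1659, 1998.

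\bibitem{BDV} A.~Bovo, T.~De~Angelis, and S.~Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287, 2026.

\bibitem{CPT} J.~Cvitani\'c, D.~Possama\"{\i}, and N.~Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.}, 22:1--37, 2018.

\bibitem{Dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Sci.}, 13:492--498, 1967.

\bibitem{EPQ} N.~El~Karoui, S.~Peng, and M.~C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7:1--71, 1997.

\bibitem{FV} G.~Ferrari and T.~Vargiolu. On the singular control of exchange rates. \emph{Ann. Oper. Res.}, 292:795--832, 2020.

\bibitem{Follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lect. Notes Control Inf. Sci. 69, pages 156--163. Springer, 1985.

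\bibitem{Hebert} B.~H\'ebert. Moral hazard and the optimality of debt. \emph{Rev. Econ. Stud.}, 85:2214--2252, 2018.

\bibitem{Jeanblanc} M.~Jeanblanc-Picqu\'e. Impulse control method and exchange rate. \emph{Math. Finance}, 3:161--177, 1993.

\bibitem{Krugman} P.~R. Krugman. Target zones and exchange rate dynamics. \emph{Quart. J. Econ.}, 106:669--682, 1991.

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.

\bibitem{MW} L.-G. Mattsson and J.~W. Weibull. An analytically solvable principal-agent model. \emph{Games Econom. Behav.}, 140:33--49, 2023.

\bibitem{MS} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70:583--601, 2002.

\bibitem{NS} E.~Neuman and A.~Schied. Protecting pegged currency markets from speculative investors. \emph{Math. Finance}, 32:405--420, 2022. Numbering as in arXiv:1801.07784.

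\bibitem{NSWX} E.~Neuman, A.~Schied, C.~Weng, and X.~Xue. A central bank strategy for defending a currency peg. \emph{Systems Control Lett.}, 144:104761, 2020.

\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{PS} V.~C. Pestien and W.~D. Sudderth. Continuous-time red and black: how to control a diffusion to a goal. \emph{Math. Oper. Res.}, 10:599--611, 1985.

\bibitem{Sannikov} Y.~Sannikov. A continuous-time version of the principal--agent problem. \emph{Rev. Econ. Stud.}, 75:957--984, 2008.

\bibitem{vSZ} B.~von Stengel and S.~Zamir. Leadership games with convex strategy sets. \emph{Games Econom. Behav.}, 69:446--457, 2010.

\end{thebibliography}
\end{document}
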